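# Change Point Detection from Logarithmic to Geometric Mixing Rates: The Exact Minimax Delay and the Gain from Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online change point detection when the pre-change process is only known to be $\alpha$-mixing at a given rate. Chen, Gupta, Sun and Shroff bounded the average run length (ARL) of the MMD-CUSUM test under exponential-type rates. We remove the restriction on the rate. For log-convex rates satisfying a mild regularity condition, we determine the minimax delay over all stopping rules, including its leading constant. The optimum is attained by an MMD-CUSUM test with clipped increments and a randomized threshold. If $\alpha(n)\le\bar a(1+n)^{-p}$ with $p>0$, the minimax delay at ARL $A$ is asymptotic to $(1+1/p)(p\bar aA/2)^{1/(p+1)}$. Under Lorden's criterion, the best non-randomized rule is slower by the factor $2^{1/(p+1)}$. The same formula covers logarithmic, stretched exponential and geometric rates.

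**Index terms:** change point detection, kernel method, mixing processes, minimax delay, randomized stopping

## I. INTRODUCTION

A change point detector watches a data stream and should raise an alarm soon after its distribution changes, while keeping false alarms rare. For independent data, an ARL of $A$ costs a delay proportional to $\log A$. Dependence can raise this cost, because an unchanged process may imitate a change for a long time.

The MMD-CUSUM test [1], [2] feeds the maximum mean discrepancy (MMD) [3] between incoming blocks and a reference sample into Page's recursion [4]. Chen, Gupta, Sun and Shroff [1] showed that its delay at threshold $b$ is $O(b)$. Their main theorem gives $\log\mathrm{ARL}=\Omega(b^{\gamma/(\gamma+1)})$ when $\alpha(n)\le\bar a e^{-cn^\gamma}$, and $\log\mathrm{ARL}=\Omega(b)$ when the $\phi$-mixing coefficients are summable. In the first case the resulting delay is $O((\log A)^{1+1/\gamma})$. The theorem does not apply to slower rates, and it leaves the best possible delay under $\alpha$-mixing open.

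This paper addresses both points. Suppose that $\alpha(n)\le a(n)$, and let $g(y)$ be the lag at which $a$ falls to $e^{-y}$. Define

$$
\ell(y)=\sum_{j\ge0:\ 2^j\le y}2^j\,g(y/2^j),\qquad 
D_\theta(A)=\inf_{y\ge1}\big\{\ell(y)+\theta Ae^{-y}\big\}. \tag{1}
$$

For regular rates (Definition 2), we prove that the minimax delay is asymptotic to $D_{1/2}(A)$. Among non-randomized rules it is asymptotic to $D_1(A)$.

| Rate $a(t)$ | Delay bound from [1] | $D_\theta(A)$ to first order |
|---|---|---|
| $1/\log(e+t)$ | none | $\theta A/\log A$ |
| $\bar a(1+t)^{-p}$, $p>0$ | none | $(1+1/p)(\theta p\bar aA)^{1/(p+1)}$ |
| $\bar ae^{-ct^\gamma}$, $0<\gamma<1$ | $O((\log A)^{1+1/\gamma})$ | $(c^{-1}\log A)^{1/\gamma}/(1-2^{1-1/\gamma})$ |
| $\bar ae^{-ct}$ | $O((\log A)^2)$ | $c^{-1}\log A\cdot\log_2\log A$ |

Section II gives the background, and Section III defines the problem and the test. Section IV states the results, which are discussed in Sections V and VI. All proofs are in the Appendix.

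### A. Related works

Kernel CUSUM tests were analyzed for independent data in [5], and for uniformly ergodic Markov and hidden Markov models in [2], [6]. The closest work is [1]. Boniece, Horváth and Trapani [7] obtain limit laws for kernel monitoring of dependent data as the training sample grows, which is a different false alarm criterion.

Our delay criteria are those of Lorden [8] and Pollak [9]. Lai [10] proved first-order optimality results for specified dependent models. Ram and Ramdas [11] obtained sharp constants for a composite class of independent laws. In these settings the optimal delay is logarithmic in $A$. Randomization already appears in [9], where it affects only lower-order terms.

Several deviation inequalities give better ARL orders than [1]:

- Merlevède, Peligrad and Rio cover $\gamma<1$ [12] and $\gamma=1$ [13, Corollary 12].
- Bryc and Dembo [14] cover $\gamma>1$.
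- Rio's Fuk–Nagaev inequality [15] covers polynomial rates.
- Schonmann [16] covers $\phi$-mixing without a rate.

The growth orders in our Theorem 1 can be derived from these works. They do not give the constants in (1) or a converse over all stopping rules.

We borrow four ideas. The dyadic deletion of gaps in Proposition 5 follows [12]–[14]. Clipping the increments of a test goes back to Huber [17]. Single long excursions are a standard source of large deviations for slowly mixing chains [18]. The signed expansion in Appendix G and its inductive positivity proof are inspired by Shearer's measure, as presented by Scott and Sokal [19].

### B. Contributions

The main contribution is the exact minimax formula of Theorem 4. Its upper half comes from a guarantee valid at every mixing rate. Its lower half holds even for detectors that know both process laws, and it uses only $\beta$-mixing examples. The formula shows that randomization improves the first-order delay at polynomial and logarithmic rates. We also strengthen both parts of the ARL theorem of [1] for the unmodified test.

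## II. BACKGROUND

### A. RKHS and MMD

Let $k$ be a bounded measurable kernel on $\mathsf X$ with separable reproducing kernel Hilbert space $\mathcal H$. Put

$$
\mathrm{MMD}(\mu,\nu)=\Big\|\int k(x,\cdot)\,(\mu-\nu)(dx)\Big\|_{\mathcal H},\qquad 
\rho=\sup_{x,x'}\|k(x,\cdot)-k(x',\cdot)\|_{\mathcal H}.
$$

The MMD between any two probability measures is at most $\rho$.

### B. Mixing processes

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary. Let $E$ range over events of $(X_i)_{i\le0}$ and $F$ over events of $(X_i)_{i\ge n}$. Then

$$
\alpha(n)=\sup|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|,\qquad \phi(n)=\sup|\mathbb P(F\mid E)-\mathbb P(F)|.
$$

The coefficient $\beta(n)$ is the total variation distance, with values in $[0,1]$, between the joint law of these two halves and the product of their laws. One has $2\alpha\le\beta\le\phi$ [20].

**Definition 1.** A *rate* is a continuous, strictly decreasing function $a:[0,\infty)\to(0,\infty)$ that tends to zero. We set $g(y)=\min\{t\ge0:a(t)\le e^{-y}\}$ and define $\ell$ and $D_\theta$ by (1).

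Every $\alpha$-mixing process satisfies $\alpha\le a$ for some rate. The function $\ell$ is nondecreasing, and $\ell(y)=g(y)+2\ell(y/2)$ for $y\ge1$.

**Definition 2.** A rate is *regular* if $\log a$ is convex and, as $y\to\infty$, the ratio $g(2y)/g(y)$ either tends to infinity (a *slow* rate) or stays bounded (a *fast* rate).

If $\log a$ is convex, then $g$ is convex. Hence $g(y)=\Omega(y)$ and $\ell(y)/y\to\infty$.

### C. Examples of mixing rates

The first two rates in the table are slow, and for them $\ell\sim g$. For $a(t)=\bar ae^{-ct^\gamma}$, summing (1) gives

$$
\ell(y)\sim\frac{(y/c)^{1/\gamma}}{1-2^{1-1/\gamma}}\ \ (\gamma<1),\qquad 
\ell(y)\sim\frac{y\log_2y}{c}\ \ (\gamma=1),\qquad 
\ell(y)=O(y)\ \ (\gamma>1). \tag{2}
$$

These rates are regular and fast when $\gamma\le1$.

## III. PROBLEM FORMULATION

### A. Online change point detection

We condition on an independent reference sample and write $\hat\mu$ for its empirical measure. Fix $0<d_0<d_1$, a rate $a$, and a nonincreasing integrable function $a_1\ge0$ on $[0,\infty)$.

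- $\mathcal P$ is the class of stationary laws with $\alpha\le a$ whose marginal $\mu$ satisfies $\mathrm{MMD}(\mu,\hat\mu)\le d_0$.
- $\mathcal Q$ is the class of stationary laws with $\alpha\le a_1$ whose marginal $\nu$ satisfies $\mathrm{MMD}(\nu,\hat\mu)\ge d_1$. We assume it is nonempty.

Each mixing condition of [1] admits such an $a_1$. Under $\mathbb P_\tau$, the observations $X_1,\dots,X_\tau$ follow $P\in\mathcal P$. As in [1], the later observations come from an independent process with law $Q\in\mathcal Q$. The case $\tau=\infty$ means no change.

A *rule* $T$ is a stopping time for the filtration $(\mathcal F_i)$ generated by the observations and by an independent sequence of i.i.d. uniform variables. It is *non-randomized* if it ignores the uniform variables. We set $\mathrm{ARL}=\mathbb E_\infty T$ and

$$
\mathrm{WADD}=\sup_{\tau\ge0}\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)_+\mid\mathcal F_\tau],\qquad 
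\mathrm{CADD}=\sup_{\tau\ge0}\mathbb E_\tau[T-\tau\mid T>\tau].
$$

The delay $\mathbb E_0T$ used in [1] satisfies $\mathbb E_0T\le\mathrm{CADD}\le\mathrm{WADD}$.

### B. MMD-CUSUM test

Let $Z_t$ be the MMD between $\hat\mu$ and the empirical measure of the $t$-th block of $r$ observations. Choose an offset $\Delta$ and a clipping level $L$ with $0<\Delta<L\le\rho$. Choose also a threshold $b>0$ and an integer $w\ge1$. With $u=L-\Delta$ and $W_0=0$, define

$$
\xi_t=\min(Z_t,L)-\Delta,\qquad W_t=(W_{t-1}+\xi_t)_+,\qquad V_t=\lceil (W_t-b)/u\rceil .
$$

The rule $T_\theta$ stops at the end of the first block $t$ with $U_t\le h_\theta(V_t)$, where $U_t$ is a fresh uniform variable on $(0,1)$. Here $h_\theta(j)=0$ for $j\le0$, $h_\theta(j)=1$ for $j\ge w$, and

$$
h_1(j)=0,\qquad h_{1/2}(j)=\frac1{w-j+1}\qquad(1\le j<w).
$$

Thus $T_1$ is a non-randomized CUSUM test. If $V_t$ climbs through $1,2,\dots,w$, then $T_{1/2}$ stops at a uniformly distributed step. For $w=1$ and $L=\rho$, both rules are the test of [1]. We omit its burn-in period, which can only increase the ARL.

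## IV. MAIN RESULTS

We first describe the method. Since $W_t$ rises by at most $u$ per block, the false alarm rate per block is at most the probability of being above $b$, divided by $w$. When $\Delta$ is close to $L$, being above $b$ forces almost all recent blocks to look changed. We split these blocks into a middle gap of $g(y)$ observations and two sides of about $\ell(y/2)$ observations each. The mixing inequality then bounds the probability by $(1+o(1))e^{-y}$. So $rw\approx Ae^{-y}$ suffices, and the delay is about $\ell(y)+\theta rw$.

The first result concerns fixed parameters and includes the unmodified test.

**Theorem 1.** *Let $w=1$. Suppose that the pre-change process is stationary, $\alpha\le a$ for some rate $a$, and $\mathbb E_\infty\xi_1\le-\delta<0$. Put $N=rb/u$. For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon,a,r,L,\Delta,\delta$, such that*

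$$
\mathrm{ARL}\ge Ne^{(1-\varepsilon)y}\quad\text{whenever}\quad y\ge C\ \text{ and }\ (1+\varepsilon)\ell(y)+Cy\le N .
$$

*If $\phi(n)\to0$, the same holds with $\ell$ replaced by $0$ and $C$ depending on $\phi$.*

**Proof:** Appendix D.

By (2), the exponent $b^{\gamma/(\gamma+1)}$ of [1] becomes $b^\gamma$ for $\gamma<1$, $b/\log b$ for $\gamma=1$, and $b$ for $\gamma>1$. Summability of $\phi$ is not needed. Next we tune the test to a target ARL.

**Theorem 2.** *Let $a$ be any rate, $\theta\in\{1/2,1\}$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all large $A$, one choice of $(r,L,\Delta,b,w)$ makes $T_\theta$ satisfy $\mathrm{ARL}\ge A$ and*

$$
\mathrm{WADD}\le(1+\varepsilon)\inf_{y\ge1}\Big\{g(y)+2\ell\big(\tfrac{1+\varepsilon}2y\big)+Cy+\theta Ae^{-y}\Big\} \tag{3}
$$

*for all $P\in\mathcal P$ and $Q\in\mathcal Q$. If $\log a$ is convex, the right side can be replaced by $(1+\varepsilon)D_\theta(A)$.*

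**Proof:** Appendix E.

The converse allows the rule to depend on both $P$ and $Q$.

**Theorem 3.** *Let $a$ be regular, let $Q\in\mathcal Q$ be i.i.d. with marginal $\nu$, and let $\varepsilon>0$. The following hold for all large $A$.*

1. *There is $P\in\mathcal P$ with $\beta\le2a$ under which every rule with $\mathrm{ARL}\ge A$ has $\mathrm{CADD}\ge(1-\varepsilon)D_{1/2}(A)$.*
2. *If $\nu$ is a point mass, there is $P\in\mathcal P$ with $\beta\le 2a$ under which every non-randomized rule with $\mathrm{ARL}\ge A$ has $\mathrm{WADD}\ge(1-\varepsilon)D_1(A)$.*

**Proof:** Appendices F and G.

Since $\mathrm{MMD}(\nu,\hat\mu)\le\int\mathrm{MMD}(\delta_x,\hat\mu)\,\nu(dx)$, the class $\mathcal Q$ contains a constant process. Theorems 2 and 3 therefore give our main result.

**Theorem 4.** *For every regular rate, as $A\to\infty$,*

$$
\inf_{T:\ \inf_{P\in\mathcal P}\mathrm{ARL}\ge A}\ \ \sup_{P\in\mathcal P,\,Q\in\mathcal Q}\mathrm{WADD}\ \sim\ D_{1/2}(A),
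$$

*and the same holds for $\mathrm{CADD}$. Over non-randomized rules, the minimax $\mathrm{WADD}$ is asymptotic to $D_1(A)$. These values are attained by $T_{1/2}$ and $T_1$, respectively. They do not change if $\mathcal P$ is restricted to laws with $\beta\le2a$.*

The upper bounds rest on two propositions. The first controls many simultaneous exceedances.

**Proposition 5.** *Let $\alpha\le a$ and $z\ge\lambda\ge1$. For each $t$, let $E_t$ be an event determined by the $t$-th block of $R$ observations, with $\mathbb P(E_t)\le e^{-2\lambda}$. If $s\ge\ell(z)/R+2z/\lambda$, then any $s$ specified events among the $E_t$ occur together with probability at most $e^{-z+2z/\lambda}$.*

**Proof:** Appendix B.

The second turns a stationary probability into an ARL bound without losing a constant factor.

**Proposition 6.** *Let $\alpha\le a$. Let $H_t$ be the shifts of one event, with $H_t$ determined by blocks $t-n+1,\dots,t$ and $\mathbb P_\infty(H_t)\le p$. Suppose that $H_t$ occurs whenever $W_t>b$ and there has been no alarm before block $t$. If $p(n+w)/w\to0$ and $r(n+w)\to\infty$, then both rules $T_\theta$ satisfy*

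$$
\mathrm{ARL}\ge(1-o(1))\,rw/p,
$$

*uniformly over such processes.*

**Proof:** Appendix C.

## V. DISCUSSION

### A. Why randomization helps

Against a constant post-change sequence, a non-randomized rule has a deadline. A pre-change process can spend all of its permitted dependence on rare episodes that last exactly until this deadline. Under $T_{1/2}$, an episode triggers an alarm with probability at most proportional to its excess length over a lag $t$. That excess is also what the episode contributes to $\alpha(t)$, so no choice of length gains an advantage. At polynomial rates this doubles the ARL available at a given delay.

### B. Reference data and size of the change

By (4) below, a reference sample of size $h$ from the pre-change process satisfies $\mathrm{MMD}(\mu,\hat\mu)\le d_0$ with probability tending to one as $h\to\infty$. The sample need not grow with $A$. The kernel, $d_0$ and $d_1$ affect only the lower-order terms in Theorem 4.

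### C. Exponential ARL under $\alpha/\beta$-mixing

The authors of [1] ask whether an ARL exponential in $b$ holds under their $\alpha/\beta$-mixing condition. For $\gamma>1$ it does, by Theorem 1. For $\gamma\le1$, Theorem 4 shows that no detector combines such an ARL with worst-case delay $O(b)$ uniformly over the class. Our least favorable process depends on $A$, so particular models, such as the one simulated in [1], can behave better.

## VI. CONCLUSION

For regular mixing rates, formula (1) gives the first-order minimax delay, and a clipped, randomized MMD-CUSUM test attains it. The results have three limitations. The tuning requires a known bound on the mixing rate. For irregular rates we prove only the upper bound. Finally, the results are asymptotic, and lower-order terms may dominate at moderate $A$ when $d_1-d_0$ is small.

## APPENDIX

Auxiliary symbols are local to each subsection.

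### A. Auxiliary facts

Let $Y,Y'$ be bounded random elements of a separable Hilbert space. Dehling and Philipp [21, Lemma 2.2] show that

$$
|\mathbb E\langle Y,Y'\rangle-\langle\mathbb EY,\mathbb EY'\rangle|\le10\,\alpha(\sigma(Y),\sigma(Y'))\,\|Y\|_\infty\|Y'\|_\infty .
$$

Hence the empirical measure $\mu_r$ of $r$ consecutive observations with marginal $\mu$ satisfies

$$
\mathbb E\,\mathrm{MMD}^2(\mu_r,\mu)\le\frac{\rho^2}r\Big(1+20\sum_{i=1}^{r-1}\alpha(i)\Big). \tag{4}
$$

This tends to zero as $r\to\infty$, uniformly over $\mathcal P\cup\mathcal Q$. We also use the standard fact that adjoining an independent i.i.d. sequence does not increase $\alpha$ or $\beta$ [20].

### B. Proof of Proposition 5

Let $\pi(s)$ be the supremum of the probabilities of intersections of $s$ of the events. Given $2s+G$ events in time order, discard the middle $G$. This gives

$$
\pi(2s+G)\le\pi(s)^2+a(RG+1).
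$$

Choose $J\ge0$ with $z_0=z/2^J\in[\lambda,2\lambda)$. Put $z_j=2^jz_0$, $s_0=1$ and $s_j=2s_{j-1}+\lceil g(z_j)/R\rceil$. We claim that $\pi(s_j)\le\frac12 4^{2^j}e^{-z_j}$. This holds for $j=0$, and the induction step is

$$
\pi(s_j)\le\tfrac14 4^{2^j}e^{-z_j}+e^{-z_j}\le\tfrac12 4^{2^j}e^{-z_j}.
$$

Finally, $s_J\le2^{J+1}+\ell(z)/R$ and $2^J\le z/\lambda$. So $s\ge s_J$ and $\pi(s)\le e^{-z+2z/\lambda}$. ∎

### C. Proof of Proposition 6

Extend the observations and the $U_t$ to all integer times. Let $J_t$ be the length of the run of consecutive events $H_s$ ending at $t$, with $J_t=0$ if $H_t$ fails. Let $C_t$ be the event that $1\le J_t\le w$ and $t$ is the first time in its run with $U_t\le h_\theta(J_t)$. This event depends only on the last $n+w$ blocks and their uniform variables.

We claim that $\mathbb P_\infty(C_t)\le\lambda:=p/w$. For $\theta=1/2$, the conditional probability of $C_t$ given the observations is $w^{-1}\mathbf 1\{1\le J_t\le w\}$. For $\theta=1$ we have $C_t=\{J_t=w\}$. By stationarity, $\mathbb P_\infty(J_t=j)$ is nonincreasing in $j\ge1$, and these probabilities sum to at most $p$. The claim follows in both cases.

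Suppose the alarm occurs at block $t$. Since $V$ rises by at most one per block, $J_t\ge V_t\ge1$. Hence $U_t\le h_\theta(J_t)$. Therefore either $H_0$ occurs, or $C_s$ occurs for some $1\le s\le t$.

Let $S(i)$ be the probability that none of $C_1,\dots,C_i$ occurs, with $S(i)=1$ for $i\le0$. We have shown that $\mathbb P_\infty(T_\theta>ri)\ge S(i)-p$.

Fix $\eta\in(0,1)$, and put $m=\lceil\eta/\lambda\rceil$ and $m'=2(n+w)$. Then $m\lambda\to\eta$ and $m'\lambda\to0$. Ignoring the $m'$ events up to time $i$ and applying the mixing inequality gives

$$
S(i)-S(i+m)\le S(i-m')\,m\lambda+a(r(n+w))\le(S(i)+m'\lambda)\,m\lambda+o(1).
$$

So $\liminf S(jm)\ge(1-\eta)^j$ for each fixed $j$. Since $p\to0$, Fatou's lemma yields

$$
\liminf\frac{\lambda\,\mathrm{ARL}}r\ge\eta\sum_{j\ge1}(1-\eta)^j=1-\eta .
$$

Let $\eta\downarrow0$. ∎

### D. Proof of Theorem 1

Put $\vartheta=\delta/(2u+\delta)$, $K=12/(\varepsilon\vartheta)$ and $\lambda=16K/\varepsilon$, and take $C\ge\max(\lambda,r)$. Divide the stream into groups of $R=r\lceil KN/(ry)\rceil$ observations. Then $R\ge KC$, and $\kappa=N/R$ lies in $[y/(2K),y/K]$.

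Call a group *high* if its increments sum to more than $-\delta R/(2r)$. The increments are bounded and their covariances are $O(a(\cdot))$. By Chebyshev's inequality, a group is high with probability at most $e^{-2\lambda}$ once $C$ is large.

An alarm requires an interval of blocks whose increments sum to more than $b$. Suppose this interval contains $n$ complete groups, of which $i$ are high. There are at most two incomplete groups, so

$$
\kappa-2<i-(n-i)\frac{\delta}{2u}.
$$

Hence $i\ge s:=\lceil\kappa-2\rceil\ge1$ and $i\ge\vartheta n$.

Let $M=\lceil2s/\vartheta\rceil$, so that $M\le\varepsilon y/4$. Some window of $M$ consecutive groups, starting before the alarm, contains at least $s$ high groups. This is clear if $n\le M$. Otherwise, cover the $n$ groups by at most $2n/M$ windows and use $i\ge\vartheta n$.

We have $\ell(y)/R\le(1-\varepsilon/2)\kappa$ and $\varepsilon\kappa/2-2\ge2y/\lambda$. So Proposition 5 applies with $z=y$. A union bound over subsets shows that a given window contains $s$ high groups with probability at most

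$$
2^Me^{-y+2y/\lambda}\le p:=e^{-(1-\varepsilon/2)y}.
$$

Thus $\mathbb P_\infty(T\le jR)\le jp$ for all $j$. For large $C$,

$$
\mathrm{ARL}\ge R\sum_{j\ge1}(1-jp)_+\ge\frac R{4p}\ge Ne^{(1-\varepsilon)y}.
$$

Under $\phi$-mixing, enlarge $C$ so that $\phi(R)\le e^{-2\lambda}$. Among $s$ specified groups, keep every second one and condition successively. All $s$ are high with probability at most $(2e^{-2\lambda})^{s/2}\le e^{-\lambda s/2}\le e^{-y}$. This bound replaces Proposition 5. ∎

### E. Proof of Theorem 2

It suffices to prove (3) with the prefactor $1+O(\varepsilon)$, where the implied constant is absolute.

**Tuning.** Put

$$
\sigma=\frac{d_1-d_0}3,\quad L=d_0+2\sigma,\quad u=\frac{\varepsilon\sigma}{18},\quad \Delta=L-u,\quad K=\frac{16}\varepsilon,\quad\lambda=\frac{8K}\varepsilon .
$$

Call a block *high* if $Z_t>d_0+\sigma$, and *low* otherwise. Call it *bad* if $Z_t<L$. By (4), we can fix $C\ge1$ such that, for all $r\ge C$,

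$$
P(\text{high})\le e^{-2\lambda}\quad(P\in\mathcal P),\qquad Q(\text{bad})\le\frac{\varepsilon^2u}{110L}\quad(Q\in\mathcal Q). \tag{5}
$$

Choose $y$ for which the expression in braces in (3) is within a factor $1+\varepsilon$ of its infimum, and call its value $D$. The infimum is $o(A)$, so $y\to\infty$ as $A\to\infty$.

Set $z=(1+\varepsilon)y/2$, $r=\lceil KD/y\rceil$ and $\kappa=D/r$. Then $r\ge C$ and $y/(2K)\le\kappa\le y/K$. Finally, set

$$
m=\Big\lceil\frac{\ell(z)}r+\varepsilon\kappa\Big\rceil,\quad 
n=2m+\Big\lceil\frac{g(y)}r\Big\rceil,\quad 
w=\Big\lceil\frac{(1+\varepsilon)Ae^{-y}}r+\varepsilon\kappa\Big\rceil,\quad b=nu .
$$

For large $A$ we have $m\le2\kappa$ and $n+w\le9\kappa$.

**False alarms.** Let $H_t$ be the event that at most $\varepsilon\kappa/2$ of the blocks $t-n+1,\dots,t$ are low.

Suppose $W_t>b$ and there has been no earlier alarm. Increments are at most $u$, so $t>n$ and $W$ is positive on $[t-n,t]$. Also $W_{t-n}\le b+wu$. Hence the last $n$ increments sum to more than $-wu$. A low block has increment at most $u-18u/\varepsilon$. So fewer than $\varepsilon(n+w)/18\le\varepsilon\kappa/2$ of these blocks are low, and $H_t$ occurs.

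On $H_t$, the first $m$ and the last $m$ of these $n$ blocks each include at least

$$
m-\varepsilon\kappa/2\ge\ell(z)/r+2z/\lambda
$$

high blocks. By Proposition 5, each of these two events has probability at most

$$
2^me^{-z+2z/\lambda}\le e^{-y/2-\varepsilon y/4}.
$$

The two events are separated by at least $g(y)$ observations. Therefore

$$
\mathbb P_\infty(H_t)\le e^{-y}+e^{-y-\varepsilon y/2}=(1+o(1))e^{-y}.
$$

Since $(n+w)/w\le9/\varepsilon$, Proposition 6 applies. It gives $\mathrm{ARL}\ge(1-o(1))rwe^y\ge A$ for large $A$.

**Delay.** Condition on $\mathcal F_\tau$. Complete post-change blocks begin within $r$ observations of the change, and they are independent of $\mathcal F_\tau$. Put $j_0=\lceil\varepsilon\kappa\rceil$, and divide these blocks into stretches of $M=j_0+n+w\le11\kappa$ blocks. A stretch *fails* if it has more than $j_0u/L$ bad blocks. By (5) and Markov's inequality, this has probability at most $q=\varepsilon/10$.

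A bad block has increment at least $u-L$, and every other block has increment $u$. After $i$ blocks of a stretch that does not fail, we therefore have $V\ge i-j_0-n$. The function $h_\theta$ is nondecreasing. So, conditionally on the observations, the rule stops within such a stretch after at most $j_0+n+\theta w+1$ blocks on average.

Let $f_j$ be the probability that the first $j$ stretches all fail. Discarding the middle third gives

$$
f_{3j}\le f_j^2+a_1(jMr)\le qf_j+a_1(jMr).
$$

Monotonicity of $a_1$ gives $\sum_{i\ge0}3^ia_1(3^iMr)\le\frac3{2Mr}\int_0^\infty a_1=o(1)$. Hence every partial sum $\Sigma$ of $\sum_i3^if_{3^i}$ satisfies $\Sigma\le q+3q\Sigma+o(1)$. It follows that, for large $A$,

$$
\sum_{j\ge1}f_j\le2\sum_{i\ge0}3^if_{3^i}\le\varepsilon .
$$

Since $r=o(D)$, we conclude that

$$
\mathrm{WADD}\le r\,(2+j_0+n+\theta w+\varepsilon M)\le(1+O(\varepsilon))D .
$$

**Log-convex rates.** Convexity of $g$ gives $g((1+\varepsilon)s)\le g(s)+\varepsilon g(2s)$ for $s\ge0$. Summing over dyadic scales, with at most one extra boundary term, yields

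$$
g(y)+2\ell\big(\tfrac{1+\varepsilon}2y\big)\le(1+2\varepsilon)\ell(y)+2y\,g(2).
$$

Near-minimizers in (1) tend to infinity, and $y=o(\ell(y))$. So the right side of (3) is at most $(1+O(\varepsilon))D_\theta(A)$. ∎

### F. Proof of Theorem 3 for slow rates

In this subsection and the next, we construct a stationary binary process $(B_i)$ of *labels*. Given the labels, the $X_i$ are drawn independently, from $\nu$ if $B_i=1$ and from $\hat\mu$ if $B_i=0$. The law of $X$ lies in $\mathcal P$ and has $\beta\le2a$, provided that

$$
\beta_B\le2a\qquad\text{and}\qquad\mathbb P(B_0=1)\le d_0/\rho . \tag{6}
$$

We may assume that $\varepsilon$ is small.

For a slow rate, the identity $\ell(y)=g(y)+2\ell(y/2)$ and the relation $g(y/2)=o(g(y))$ show that $\ell/g$ is eventually bounded, and then that it tends to one. Put

$$
N=\min_{s\ge0}\{s+\theta Aa(s)\},
$$

and let $t$ be a minimizer. Since $N=o(A)$, we have $t\to\infty$. Taking $y=-\log a(t)$ in (1) gives $D_\theta(A)\le(1+o(1))N$. It therefore suffices to show that a delay of at most $(1-\varepsilon)N$ forces $\mathrm{ARL}<A$.

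**Construction.** Let $\mathcal L\subset\{1,\dots,M\}$. Mark each integer interval with length in $\mathcal L$ independently with probability $\kappa$. Put $B_i=1$ exactly when $i$ lies in a marked interval. Then $\mathbb P(B_0=1)\le\chi:=\kappa M|\mathcal L|$.

Let $q$ be the probability that some marked interval contains both $0$ and $n$. Given that none does, $(B_i)_{i\le0}$ and $(B_i)_{i\ge n}$ are independent, with laws $P_-$ and $P_+$, say. Their unconditional joint law and the product of their unconditional laws both dominate $(1-q)^2P_-\otimes P_+$. Hence

$$
\beta_B(n)\le2q\le2\kappa\sum_{l\in\mathcal L}(l-n)_+ . \tag{7}
$$

For $\tau\ge0$ and $l\in\mathcal L$, consider the event that:

- the interval $[\tau+1,\tau+l]$ is marked;
- no other marked interval starts in $[\tau+1,\tau+M]$; and
- $\tau<T\le\tau+l$.

These events are disjoint for distinct pairs $(\tau,l)$. The marks involved are independent of $\mathcal F_\tau$, and they make $X_{\tau+1},\dots,X_{\tau+l}$ i.i.d. with law $\nu$. Therefore

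$$
1\ge\kappa(1-\chi)\sum_{\tau\ge0}\sum_{l\in\mathcal L}\mathbb P_\tau(\tau<T\le\tau+l). \tag{8}
$$

**Case 1: all rules ($\theta=1/2$).** Put $v=Aa(t)$, so that $N=t+v/2$. By minimality, $-2/A$ is a subgradient of $a$ at $t$. So $-2/v$ is a subgradient of the convex function $\log a$ at $t$. For all $s\ge0$ this gives

$$
a(s)\ge a(t)e^{-2(s-t)/v}\ge\frac{a(t)}{v^2}(t+v-s)_+^2 . \tag{9}
$$

Take $\kappa=2a(t)/v^2=2/(Av)$, $M=\lfloor t+v\rfloor-1$ and $\mathcal L=\{1,\dots,M\}$. By (7) and (9),

$$
\beta_B(n)\le\kappa(t+v-n)_+^2\le2a(n).
$$

Setting $s=0$ in (9) gives $2t/v\le\log(a(0)/a(t))$. Hence $\chi\le2a(t)(1+t/v)^2\to0$, and (6) holds.

Suppose $\mathrm{CADD}\le(1-\varepsilon)N$. The inner sum in (8) equals $\mathbb E_\tau[(M+1-(T-\tau))_+;\,T>\tau]$. For large $A$ it is therefore at least

$$
(v/2+\varepsilon N-1)\,\mathbb P_\infty(T>\tau)\ge(1+\varepsilon/2)\,\frac v2\,\mathbb P_\infty(T>\tau).
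$$

Now (8) gives $\mathrm{ARL}\le A/((1-\chi)(1+\varepsilon/2))<A$.

**Case 2: non-randomized rules ($\theta=1$).** Here $a(s)\ge(N-s)_+/A$ for all $s\ge0$. Take $M=\lfloor(1-\varepsilon)N\rfloor$, $\mathcal L=\{M\}$ and $\kappa=1/((1-\varepsilon)A)$. Then $\kappa(M-n)_+\le a(n)$ and $\chi\le N/A\to0$, so (6) holds.

Since $\nu$ is a point mass, $T$ is determined by $X_1,\dots,X_\tau$ under $\mathbb P_\tau$. So $\mathrm{WADD}\le(1-\varepsilon)N$ implies $T\le\tau+M$ almost surely. Then (8) gives $\mathrm{ARL}\le(1-\varepsilon)A/(1-\chi)<A$. ∎

### G. Proof of Theorem 3 for fast rates

Put $x=\log A$. Since $D_\theta(A)\le\ell(x)+1$ and $\mathrm{CADD}\le\mathrm{WADD}$, it suffices to show that $\mathrm{ARL}\ge A$ forces $\mathrm{CADD}\ge(1-O(\varepsilon))\ell(x)$. We add long runs of ones to independent labels, together with signed corrections that cancel their effect across long gaps. Throughout, $x$ is large.

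**Step 1: the cost of a run.** Choose $C_0\ge1$ with $g(2y)\le C_0g(y)$ for large $y$. Primes denote right derivatives. By convexity, for large $y$ and $0<\eta<1$,

$$
g'(y)\le C_0g(y)/y,\qquad g((1-\eta)y)\ge(1-C_0\eta)g(y). \tag{10}
$$

Let $p=d_0/(2\rho)$, $J=\log(1/p)$ and $y_0=(\log x)^2$. Define

$$
\Lambda(y)=\frac yJ+(1-\varepsilon)\sum_{j\ge0}2^j\big(g(y/2^j)-g(y_0)\big)_+,\qquad f=\Lambda^{-1},\qquad N=\lfloor\Lambda((1-\varepsilon)x)\rfloor .
$$

The function $\Lambda$ is convex and increasing, and it equals $y/J$ on $[0,y_0]$. Since $g$ grows at most polynomially, $\log N=O(\log x)$. By (10) and $g(y)=\Omega(y)$,

$$
\Lambda'(y)=O\big(g(y)\,y^{-1}\log y\big)\qquad(y\ge y_0). \tag{11}
$$

The map $s\mapsto s\Lambda(y/s)$ is convex, and $\Lambda(y)-2\Lambda(y/2)\le(1-\varepsilon)g(y)$. Hence, for integers $i\ge1$,

$$
(i+1)\Lambda\Big(\frac y{i+1}\Big)\ge\Lambda(y)-i(1-\varepsilon)g(y). \tag{12}
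$$

We also claim that

$$
N\ge(1-O(\varepsilon))\,\ell(x). \tag{13}
$$

The terms of $\ell(x)$ are $xg(y)/y$ with $y=x/2^j\ge1$. If $y\ge y_0\log x$, then $g(y_0)=o(g(y))$ by convexity. By (10), the corresponding term of $\Lambda((1-\varepsilon)x)$ is then at least $(1-O(\varepsilon))xg(y)/y$. There are $\Omega(\log x)$ such terms and $O(\log\log x)$ others. Each of the others is at most a constant times any term of the first kind, because $(g(y)-g(0))/y$ is nondecreasing and $g(y)=\Omega(y)$. This proves (13).

**Step 2: signed weights.** Densities, norms and conditional expectations now refer to i.i.d. Bernoulli$(p)$ labels. Let $E_H$ be the operator that integrates out the labels in a set $H$. For an integer interval $F$, put

$$
y_F=f(|F|),\qquad q_F=p^{-|F|}\mathbf 1\{B\equiv1\text{ on }F\},\qquad c_F=e^{-y_F}q_F .
$$

Call $F$ a *window* if $y_0/J\le|F|\le N$. Shorter intervals have $c_F\le1$. For a window $F$, define

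$$
m_F=\min\{|F|,\lfloor(1-\varepsilon/2)g(y_F)\rfloor\},\qquad 
z_F=\Big[\prod_{I}(1-E_I)\Big]c_F,
$$

where $I$ ranges over the subintervals of $F$ of length $m_F$. The $E_I$ are commuting projections, so

$$
E_Iz_F=0\quad\text{for each such }I. \tag{14}
$$

Expanding the product gives

$$
z_F=e^{-y_F}\sum_H\epsilon_H\prod_{F'}q_{F'} . \tag{15}
$$

Here $H$ ranges over unions of the intervals $I$, and $F'$ ranges over the components (maximal intervals) of $F\setminus H$. The term $H=\varnothing$ is $c_F$.

The coefficients satisfy $|\epsilon_H|\le1$. Indeed, $\epsilon_H$ factors over the components of $H$. Write $m=m_F$. In a family of intervals whose union is a component of length $l$, successive starting points differ by a number in $\{1,\dots,m\}$. So this component contributes the coefficient of $s^{l-m}$ in

$$
-\frac1{1+s+\dots+s^m}=-\frac{1-s}{1-s^{m+1}},
$$

which is $0$ or $\pm1$.

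Next we show that, if $H$ has $i\ge1$ components, then

$$
\sum_{F'}y_{F'}\le y_F-6i\log N. \tag{16}
$$

If $m_F=|F|$, then $H=F$, and (16) follows from $y_0\ge6\log N$. Otherwise write $y=y_F$ and suppose that (16) fails. There are at most $i+1$ intervals $F'$. Jensen's inequality, convexity and (12) give

$$
|F|-im_F\ge\sum_{F'}\Lambda(y_{F'})\ge(i+1)\Lambda\Big(\frac y{i+1}\Big)-6i\Lambda'(y)\log N
\ge|F|-i\big[(1-\varepsilon)g(y)+6\Lambda'(y)\log N\big].
$$

By (11), $\Lambda'(y)\log N=o(g(y))$ uniformly in $y\ge y_0$. This contradicts $m_F\ge(1-\varepsilon/2)g(y)-1$, so (16) holds.

Let $M_F$ be the pointwise maximum of $\prod c_{F'}$ over families of disjoint windows inside $F$, including the empty family. At most $N^{2i}$ sets $H$ have $i$ components. So (15) and (16) give

$$
|z_F-c_F|\le\sum_{i\ge1}N^{2i}N^{-6i}M_F\le2N^{-4}M_F . \tag{17}
$$

By (11) and $|F|\le y_F\Lambda'(y_F)$, each $H$ has at most $|F|/m_F=O(\log y_F)$ components. Thus (15) has $e^{o(y_F)}$ terms, and $\|z_F\|_1\le e^{-(1-o(1))y_F}$. With $\eta=\varepsilon/(2C_0)$, (10) gives $m_F\le g((1-\eta)y_F)$, so $a(m_F)\ge e^{-(1-\eta)y_F}$. Therefore

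$$
\|z_F\|_1\le\zeta\,a(m_F),\qquad\text{where }\zeta=e^{-\eta y_0/2}\text{ and }N^4\zeta\to0. \tag{18}
$$

**Step 3: positivity.** For a finite interval $G$, let $\Xi_G$ be the sum of $\prod z_F$ over all families of disjoint windows in $G$. The empty family contributes $1$. By (14), $\Xi_G$ has mean one.

Fix the left endpoint of $G$, and write $\Xi_t$ when its right endpoint is $t$. With sums over the windows $[j,t]\subset G$, we have

$$
\Xi_t=\Xi_{t-1}+\sum z_{[j,t]}\Xi_{j-1}.\qquad\text{Put}\qquad Y_t=\Xi_{t-1}+\sum c_{[j,t]}\Xi_{j-1}.
$$

Let $\omega=1-N^{-2}$. We prove by induction on $t$ that

$$
\Xi_t\ge\omega Y_t>0. \tag{19}
$$

Assume this at all earlier endpoints. For a window $F=[j,t]$, partition $F$ into single sites and the windows of a family attaining $M_F$. Apply (19) at the end of each piece except the last, and apply the definition of $Y_t$ to the last piece. This gives

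$$
Y_t\ge\omega^NM_F\,\Xi_{j-1}\ge\tfrac12M_F\,\Xi_{j-1}.
$$

At most $N$ windows end at $t$, so (17) yields $|\Xi_t-Y_t|\le4N^{-3}Y_t$. This proves (19). Each $\Xi_G$ is therefore a probability density.

For a finite set $S\subset G$, the marginal density on $S$ is

$$
p_S=\sum_{\text{families}}\ \prod_F\mathbb E[z_F\mid B_S]. \tag{20}
$$

By (14), windows that miss $S$ contribute zero. So $p_S$ does not depend on $G$ once $G$ contains all windows meeting $S$. These marginals are consistent and shift invariant, and they define a stationary label law $P_B$.

**Step 4: mixing.** The families containing a given window $F$ contribute $\Xi_{\rm left}\,z_F\,\Xi_{\rm right}$ to $\Xi_G$. The outer factors are probability densities on the two sides of $F$. Hence this contribution, and each of its conditional expectations, has $L^1$ norm at most $\|z_F\|_1$. Each site lies in at most $N^2$ windows. In particular,

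$$
P_B(B_0=1)\le p+N^2\zeta a(0)\le d_0/\rho .
$$

Let $S_-=[-K,0]$, $S_+=[n,n+K]$ and $S=S_-\cup S_+$, where $n\ge1$. Call a window *crossing* if it contains both $0$ and $n$. By (14), a crossing window contributes to $p_S$, $p_{S_-}$ or $p_{S_+}$ only if $m_F\ge n$. Delete from (20) all families with a crossing window, and mark the resulting sums with a superscript $0$. By (18), each of the three densities changes by at most $e_1=N^2\zeta a(n)$ in $L^1$.

The difference $p^0_{S_-}p^0_{S_+}-p^0_S$ consists of the pairs of families in which a left window $F\ni0$ overlaps a right window $F'\ni n$. By (14), such a term vanishes unless $F$ has fewer than $m_F$ sites in the gap and $F'$ has fewer than $m_{F'}$. In that case $m_F+m_{F'}\ge n$, and log-convexity gives

$$
a(m_F)a(m_{F'})\le a(0)a(m_F+m_{F'})\le a(0)a(n).
$$

For fixed $F$ and $F'$, summing over the remaining windows gives a term of norm at most $\|z_F\|_1\|z_{F'}\|_1$. Altogether,

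$$
\|p_S-p_{S_-}p_{S_+}\|_1\le3e_1+e_1^2+N^4\zeta^2a(0)a(n)\le a(n).
$$

Letting $K\to\infty$ gives $\beta_B(n)\le a(n)$. So (6) holds.

**Step 5: false alarms.** Fix $\tau\ge0$. Let $\tilde P$ be the marginal of $\Xi_{[-N,\tau+N]}$ on $[1,\tau+N]$. It agrees with $P_B$ on $[1,\tau]$. By (19),

$$
\Xi_{[-N,\tau+2N]}\ge\omega^N\,\Xi_{[-N,\tau+N]},\qquad 
\Xi_{[-N,\tau+3N]}\ge\omega^{N+1}c_{[\tau+N+1,\tau+2N]}\,\Xi_{[-N,\tau+N]} .
$$

Let $\tilde{\mathbb P}$ describe the experiment whose labels follow $\tilde P$ up to time $\tau+N$ and equal one afterwards. The two inequalities, together with $f(N)\le(1-\varepsilon)x$, show that on $\mathcal F_{\tau+2N}$

$$
\tilde{\mathbb P}\le\omega^{-N}\,\mathbb P_{\tau+N},\qquad\mathbb P_\infty\ge\tfrac12A^{\varepsilon-1}\,\tilde{\mathbb P}.
$$

Suppose $\mathrm{CADD}\le(1-2\varepsilon)N$. By Markov's inequality,

$$
\tilde{\mathbb P}(T>\tau+2N)\le\omega^{-N}(1-2\varepsilon)\,\mathbb P_\infty(T>\tau+N)\le(1-\varepsilon)\,\mathbb P_\infty(T>\tau).
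$$

Since $\tilde{\mathbb P}(T>\tau)=\mathbb P_\infty(T>\tau)$, we obtain

$$
\mathbb P_\infty(\tau<T\le\tau+2N)\ge\tfrac\varepsilon2A^{\varepsilon-1}\,\mathbb P_\infty(T>\tau).
$$

Summing over $\tau$ gives $\mathrm{ARL}\le4NA^{1-\varepsilon}/\varepsilon<A$. Together with (13), this completes the proof. ∎
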